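\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{A Constant-Factor Approximation for Minimizing Cost\\ in Deteriorating Restless Bandits with Restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the minimization problem for Restless Multi-Armed Bandits (RMABs), an agent must reach a reward threshold in every time step while paying as little as possible. Witter and Hellerstein introduced the problem, proved that it is PSPACE-hard to approximate, and proposed heuristics without guarantees. We give a constant-factor approximation for deteriorating restart arms. These arms never improve on their own, return to a fresh state when activated, and last at least as long when fresh as when used. For arbitrary costs, initial states and discount factor, our deterministic polynomial-time policy meets the threshold in every step, and its expected cost is at most $256$ times the optimum. If rewards are random, with each arm's distributions ordered by stochastic dominance, the policy meets the same threshold with probability $\rho-\epsilon$ in every step and pays $O(\epsilon^{-1}\log(2/\epsilon))$ times as much as the best policy with success probability $\rho$. When rewards are deterministic and every arm starts in its worst condition, the greedy Whittle index policy with suitably capped rewards is a $9$-approximation. Deterioration cannot be dropped. For monotone restart arms that may recover on their own, no constant factor is possible unless P $=$ NP, although a polylogarithmic factor is possible for deterministic rewards and polynomially bounded parameters.
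\end{abstract}

\section{Introduction}

A Restless Multi-Armed Bandit (RMAB) consists of independent Markov processes, called arms, that an agent can influence at a cost. Most of the theory asks how much reward a fixed budget can buy. Witter and Hellerstein \cite{WH} reversed the question: how cheaply can the agent reach a fixed reward in every time step? They showed that this \emph{minimization problem} is PSPACE-hard to approximate within any factor, and that the natural Whittle index heuristic can be as bad as activating every arm. Their work leaves open whether any broad class of restless arms admits an efficient policy with a provable guarantee.

We answer this question for arms that wear out over time and are restored by activation. Such arms are standard in the RMAB literature, and a threshold is often the natural constraint for them.

\paragraph{Equipment Maintenance}
A utility runs generators whose output declines at random rates. An overhaul returns a generator to full output. The fleet must cover demand every day, and the utility wants to spend as little as possible on overhauls.

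\paragraph{Habitat Restoration}
Breeding sites degrade until they are restored, and each yields a random number of offspring that depends on its condition. An agency wants every season to have a high probability of enough births.

\paragraph{Information Freshness}
A monitor holds reports from many sources. Each report loses value with age and can be refreshed for a fee. The total value of the reports must never fall below a service level.

\medskip
Three features make the problem difficult even for these arms. The threshold must hold in every step, so Whittle's relaxation, which asks for it only on average, can underestimate the cost by any factor. Good policies stagger their activations, so it is not enough to give each arm a fixed share of the threshold. Finally, if the arms start in good condition, the entire optimal cost may come from events of exponentially small probability.

\subsection{Our Contributions}

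Our first contribution is a constant-factor approximation for deteriorating restart arms (Theorem~\ref{thm:main}). We assume that an arm never improves while passive, that activation always returns it to the same best state, and that a fresh arm lasts at least as long as a used one. The policy never misses the threshold and is within a factor $256$ of the optimal adaptive policy. There is no additive error, no large-system limit and no mixing assumption. To our knowledge, this is the first approximation guarantee for the minimization problem on a general class of arms with stochastic, action-dependent transitions.

Our second contribution is to handle unreliable rewards, which cause the failure of the greedy heuristic in \cite{WH}. Suppose the reward distributions of each arm are ordered by stochastic dominance. Then the same policy competes with the best policy that succeeds with probability $\rho$ in every step. It gives up $\epsilon$ in probability and a factor $O(\epsilon^{-1}\log(2/\epsilon))$ in cost, and it does not lower the threshold.

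Our third contribution is a repair of the greedy heuristic itself (Theorem~\ref{thm:greedy}). For deteriorating restart arms with deterministic rewards that all start at their lowest level, capping the rewards turns it into a $9$-approximation.

Our fourth contribution is to show what changes when monotone restart arms can recover on their own (Theorem~\ref{thm:recover}). A constant factor becomes NP-hard. For deterministic rewards and polynomially bounded parameters, a reduction to online submodular cover gives a polylogarithmic factor.

\subsection{Related Work}

\paragraph{Guarantees for Restless Bandits}
Whittle's index policy \cite{Whittle} is asymptotically optimal under a stability condition \cite{WW}. Guha, Munagala and Shi \cite{GMS} give constant-factor approximations for several classes of RMABs, including a machine replenishment model. Their constraint limits the number of activations, and their objective is a long-run average. Index policies for maintenance are studied in \cite{GMA}, and arms with restarts are known to be indexable \cite{AM}.

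\paragraph{Stochastic Covering}
Growing budgets and truncation at a critical scale are known tools for collecting a random reward once \cite{ENS,JLLS,GGN}, and \cite{WH} suggested using them for RMABs. We use both. Measuring gains relative to a partial solution comes from knapsack-cover inequalities \cite{CFLP}. Our new step is to find a single truncation scale that remains valid while the arms decay, and to maintain a bounded surplus at that scale.

\paragraph{Inventory and Caching}
Deterministic linear decay is closely related to warehouse lot scheduling, where a factor of $2$ is classical \cite{Anily,GQS} and has since been improved \cite{Segev}. We do not improve those constants. Arms with two levels resemble files in a cache. Caching with sizes and costs has an $O(\log k)$-competitive algorithm for cache size $k$ \cite{ACER}. With unit sizes and costs and a known request distribution, a constant factor is achievable against the best online policy \cite{LPR}.

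\section{RMAB Definition and Notation}

There are $n$ independent arms, each with a finite state space and a given initial state. In each step $t=0,1,\ldots$, the agent observes all states and chooses which arms to activate. Activating arm $i$ costs $c_i>0$, and the passive action is free. Costs in step $t$ are discounted by $\beta^t$, where $\beta\in(0,1)$. Given the states and actions, all rewards and transitions are independent. All numbers are rational, and all distributions are finite and listed explicitly. We write $c_{\min}=\min_i c_i$ and $x^+=\max\{x,0\}$.

\begin{definition}[Restart Arm]
Each state of a restart arm $i$ has a \emph{level} in $\{0,\ldots,L_i\}$. The passive action at level $k$ gives a reward with distribution $\mu_i(k)$, and $\mu_i(k)$ stochastically dominates $\mu_i(k-1)$. There is a \emph{fresh} state $s_i^\circ$ of level $L_i$. In every state, the active action has the same reward and transition distributions as the passive action in $s_i^\circ$.
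\end{definition}

We therefore think of activation as a \emph{restart} that moves the arm to $s_i^\circ$ immediately. For $1\le k\le L_i$, let $T_i(s,k)\in\{0,1,\ldots,\infty\}$ be the first time at which arm $i$ is below level $k$ when it starts in $s$ and stays passive. We set $\beta^\infty=0$.

\begin{definition}[Deteriorating Arm]
A restart arm is \emph{deteriorating} if
\begin{itemize}
\item[(D1)] passive transitions never increase the level, and
\item[(D2)] $\E\beta^{T_i(s,k)}\ge\E\beta^{T_i(s_i^\circ,k)}$ for every state $s$ and level $k\ge1$.
\end{itemize}
\end{definition}

Condition (D2) is a discounted form of ``new is better than used.'' Given (D1), it holds when the state is the age of the arm. It also holds when the states are the levels and the passive chain is stochastically monotone.

\section{The Minimization Problem}

Fix a reward threshold $R$. For a vector of levels $\ell$, let $P(\ell)$ be the probability that independent draws from $\mu_1(\ell_1),\ldots,\mu_n(\ell_n)$ sum to at least $R$. This probability is nondecreasing in $\ell$.

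\begin{problem}[Minimization]
A policy is \emph{$\rho$-safe} if, almost surely, in every step the levels $\ell$ after its restarts satisfy $P(\ell)\ge\rho$. Find a $\rho$-safe policy of minimum expected discounted cost.
\end{problem}

We write $\OPT_\rho$ for the minimum over all randomized, history-dependent policies. We assume $P(L_1,\ldots,L_n)\ge\rho$, since otherwise no policy is $\rho$-safe. The case $\rho=1$ is the exact minimization problem of \cite{WH}. A policy runs in polynomial time if it computes each action in polynomial time.

Deteriorating restart arms already defeat the heuristics of \cite{WH}. An arm that gives a random reward only when activated is deteriorating, with a fresh state that lasts one step. The class therefore contains their example on which the greedy heuristic loses a factor $n$. For their two budget heuristics, take two arms that start with reward $0$ and have fresh reward $R$. The first costs $1$ and stays fresh for one step. The second costs $2$ and stays fresh forever. Both heuristics try the smallest budget first in every step, so they pay $1/(1-\beta)$ when $2$ suffices.

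Our main result is that a constant factor is nevertheless achievable.

\begin{theorem}\label{thm:main}
Consider an RMAB with deteriorating restart arms, any initial states and any discount factor.
\begin{enumerate}
\item[(a)] There is a deterministic polynomial-time policy that is $1$-safe and has expected discounted cost at most $256\,\OPT_1$.
\item[(b)] For $0<\epsilon<\rho\le1$, there is a deterministic policy that is $(\rho-\epsilon)$-safe and has expected discounted cost $O(\epsilon^{-1}\log(2/\epsilon))\,\OPT_\rho$. It runs in time polynomial in the input size and $1/\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Outline]
We condition on the path that the arms would follow if they were never restarted. At each time, this path gives a lower bound on the cost of staying safe, which accounts for rare events. The policy keeps a budget $B$ and doubles it only when this lower bound has reached $B$.

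With budget $B$, the policy first buys guaranteed minimum levels, called floors, in order of a truncated index. If the floors become expensive, the purchases identify a scale $\Delta$. Above levels with a small index, no policy with budget $B$ can reliably add reward $\Delta$, so a surplus of order $\Delta$ over such levels is enough to be safe. The policy makes extra restarts only while its surplus is small. Each extra restart supplies surplus in proportion to its cost, which bounds the spending.
\end{proof}

The next two sections describe the policy. The full proof is in Appendix~\ref{app:main}.

\section{A Truncated Index}

Let $X_i$ be the level of a fresh, passive arm $i$ at an independent random age $G$ with $\Pr(G\ge m)=\beta^m$. For $1\le k\le L_i$, define
\[
q_i(k)=\Pr(X_i\ge k)=1-\E\beta^{T_i(s_i^\circ,k)},\qquad p_i(k)=\frac{c_i}{q_i(k)}.
\]
The \emph{price} $p_i(k)$ is the expected discounted cost of restarting the arm now and again whenever it falls below $k$. It is nondecreasing in $k$ and lies between $c_i$ and $c_i/(1-\beta)$.

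Let $r_i(k,\omega)$ be the $\omega$-quantile of $\mu_i(k)$. It is nondecreasing in $k$, and we extend it to real levels $y\in[0,L_i]$ by linear interpolation. Let $U_1,\ldots,U_n$ be independent and uniform on $(0,1)$, and put $S(y)=\sum_i r_i(y_i,U_i)$. Then $P(\ell)=\Pr(S(\ell)\ge R)$.

\begin{definition}[Truncated Index]
For a scale $\delta>0$, the \emph{gain} of arm $i$ from level $y$ to level $y'$, and its \emph{index} at level $y$, are
\[
\gamma_i^\delta(y,y')=\E_{U_i}\min\left\{1,\frac{(r_i(y',U_i)-r_i(y,U_i))^+}{\delta}\right\},
\qquad
I_i^\delta(y)=\frac{\E\gamma_i^\delta(y,X_i)}{c_i}.
\]
\end{definition}

The index is continuous and nonincreasing in both $y$ and $\delta$. It vanishes at $y=L_i$ and tends to $0$ as $\delta\to\infty$. The next lemma says that the index can fall across expensive levels only if the gain across them is large.

\begin{lemma}\label{lem:slope}
If $1\le k\le L_i$ is an integer and $k-1\le y\le y'$, then
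\[
\gamma_i^\delta(y,y')\ge p_i(k)\bigl(I_i^\delta(y)-I_i^\delta(y')\bigr).
\]
In particular, $p_i(k)\,I_i^\delta(k-1)\le1$.
\end{lemma}

\begin{proof}
For every level $x$, subadditivity gives $\gamma_i^\delta(y,x)-\gamma_i^\delta(y',x)\le\gamma_i^\delta(y,y')$. The left side is zero if $x\le k-1$. Set $x=X_i$, take expectations and divide by $c_i$. For the last statement, take $y=k-1$ and $y'=L_i$.
\end{proof}

\section{A Policy for the Minimization Problem}

The two parts of Theorem~\ref{thm:main} use the same policy with different parameters $\eta,M$ and a different deterministic test on level vectors.

For part (a), we replace each reward by the smallest value in its support. This does not change which policies are $1$-safe. We set $\rho=\eta=M=1$, and a vector \emph{passes} if its total reward is at least $R$.

For part (b), we set $\eta=\epsilon/3$ and $M=2+2\lceil\ln(3/\epsilon)\rceil$. A vector $\ell$ passes whenever $P(\ell)\ge\rho-2\epsilon/3$, and only if $P(\ell)\ge\rho-\epsilon$. Appendix~\ref{app:main} gives an efficient test with this property.

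The policy stores a \emph{floor} $h_i$ for each arm, initially $0$. We write $\ell_i$ for the current level, which changes to $L_i$ as soon as the arm is restarted. The \emph{guaranteed level} $f_i$ is $h_i$ if $h_i>0$ and is $\ell_i$ otherwise. The operation \textsc{Raise}$(i,k)$ sets $h_i=k$ and restarts arm $i$ if $\ell_i<k$.

The policy runs in phases, which can span many steps. Phase $j=1,2,\ldots$ uses
\[
B=2^jc_{\min},\qquad w=\frac{\eta}{4B},\qquad K=\frac Mw.
\]
A phase inherits the floors and begins in the \emph{calibration} stage, with $A=C=\emptyset$ and $\Delta=\infty$. If it reaches the \emph{buffer} stage, then $A$ and $\Delta$ are frozen and the policy computes
\[
k_i=\min\{k\in\{0,\ldots,L_i\}: I_i^\Delta(k)\le4w\},
\qquad
\theta_i=\min\{y\in[0,L_i]: I_i^\Delta(y)\le w\}.
\]
Algorithm~\ref{alg:main} describes one time step.

\begin{algorithm}[t]
\caption{Floor and Buffer Policy}
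\label{alg:main}
\textbf{Input}: Current levels $\ell$, floors $h$, and the variables of the current phase\\
\textbf{Parameters}: $\eta$, $M$, and the test\\
\textbf{Output}: The arms to restart in this step
\begin{algorithmic}[1]
\STATE Restart every arm with $\ell_i<h_i$
\LOOP
\IF{in the calibration stage}
  \STATE \textbf{if} $f$ passes \textbf{then return}
  \IF{$I_i^\delta(f_i)<2w$ for all $i$ and all $\delta>0$}
    \STATE Begin the next phase \COMMENT{Exit 1}
  \ELSE
    \STATE Choose $(i,\delta)$ with $I_i^\delta(f_i)\ge2w$ and $\delta$ as large as possible
    \STATE \textsc{Raise}$(i,f_i+1)$; \ $A\gets A\cup\{i\}$; \ $\Delta\gets\min\{\Delta,\delta\}$
    \STATE \textbf{if} $\sum_{a\in A}p_a(h_a)\ge K$ \textbf{then} enter the buffer stage
  \ENDIF
\ELSE
  \STATE $C\gets C\cup\{i:f_i<k_i\}$
  \IF{$\sum_{i\in C}p_i(k_i)\ge K/2$}
    \STATE Begin the next phase \COMMENT{Exit 2}
  \ELSE
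    \STATE \textsc{Raise}$(i,k_i)$ for every $i$ with $f_i<k_i$
    \STATE \textbf{if} $\ell$ passes \textbf{then return}
    \IF{$\sum_{a\in A}\gamma_a^\Delta(\theta_a,\ell_a)<M$ and some $i\in A$ has $\ell_i<\theta_i$}
      \STATE Restart one such arm $i$ \COMMENT{Buffer restart}
    \ELSE
      \STATE Begin the next phase \COMMENT{Exit 3}
    \ENDIF
  \ENDIF
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\paragraph{Remark:} Floors alone are not enough. Suppose $n$ unit-cost arms give reward $1/(a+1)$ at age $a<n$ and $0$ afterwards, and let $R=1+\frac12+\cdots+\frac1n$. Restarting the arms in rotation costs $1$ per step in the long run. Holding an arm at reward at least $1/a$ costs $1/a$ per step, so floors whose rewards sum to $R$ cost at least $R\ge\ln n$ per step.

\section{Repairing the Greedy Heuristic}

A simpler policy works when rewards are deterministic and the arms start worn out. Write $r_i(k)$ for the reward at level $k$. By shifting $R$, assume $r_i(0)=0$. Given $B>0$, let $\kappa_i$ be the highest level of price at most $B$, or $0$ if there is none. Define
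\[
\bar r_i(k)=r_i(\min\{k,\kappa_i\}),\qquad J_i(y)=\frac{\E(\bar r_i(X_i)-y)^+}{c_i}.
\]
For the capped rewards $\bar r_i$, the maximization Whittle index at level $k$ is $J_i(\bar r_i(k))/(1-\beta)$. Algorithm~\ref{alg:greedy} is thus the greedy heuristic of \cite{WH}, applied to capped rewards and counting the rewards of passive arms.

\begin{algorithm}[h]
\caption{Capped Greedy Policy}
\label{alg:greedy}
\textbf{Input}: Current levels $\ell$\\
\textbf{Parameter}: Price cap $B$\\
\textbf{Output}: The arms to restart in this step
\begin{algorithmic}[1]
\WHILE{$\sum_i\bar r_i(\ell_i)<R$}
\STATE Restart an arm with the largest index $J_i(\bar r_i(\ell_i))$
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:greedy}
Consider deteriorating restart arms with deterministic rewards, all starting at level $0$. One can compute in polynomial time a cap $B$ for which Algorithm~\ref{alg:greedy} is $1$-safe and has expected discounted cost at most $9\,\OPT_1$.
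\end{theorem}

Appendix~\ref{app:greedy} contains the proof and verifies the formula for the Whittle index.

\section{Deterioration vs Recovery}

We now drop (D1). Call a restart arm \emph{monotone} if its states are partially ordered with $s_i^\circ$ greatest, its level is order-preserving, and each passive transition applies a random order-preserving map drawn from a given list. Such arms satisfy (D2). They include all stochastically monotone chains on totally ordered levels, for example a patient who may recover without treatment.

\begin{theorem}\label{thm:recover}
Consider monotone restart arms with deterministic rewards. Suppose rewards and costs are nonnegative integers, and that they and $1/(1-\beta)$ are polynomially bounded in the input size $N$.
\begin{enumerate}
\item[(a)] Unless P $=$ NP, no deterministic polynomial-time $1$-safe policy is always within a constant factor of $\OPT_1$.
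\item[(b)] There is a randomized polynomial-time $1$-safe policy with expected discounted cost $O(\log^2N)\,\OPT_1$.
\end{enumerate}
\end{theorem}

Part (b) rests on the online submodular cover algorithm of Gupta and Levin \cite{GL}. Both parts are proved in Appendix~\ref{app:recover}.

\section{Conclusion}

The minimization problem has a constant-factor approximation on deteriorating restart arms, with no loss in the threshold. We have not optimized the constant. Our results do not cover activations that can fail to restart an arm, or the hidden two-state arms in the experiments of \cite{WH}. We also do not know whether (D2) is necessary, or whether the dependence on $\epsilon$ can be made polylogarithmic.

\begin{thebibliography}{99}
\bibitem{ACER} A. Adamaszek, A. Czumaj, M. Englert, and H. R\"acke. An $O(\log k)$-competitive algorithm for generalized caching. \emph{SODA}, 2012.
\bibitem{AM} N. Akbarzadeh and A. Mahajan. Conditions for indexability of restless bandits and an $O(K^3)$ algorithm to compute Whittle index. \emph{Advances in Applied Probability}, 2022.
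\bibitem{Anily} S. Anily. Multi-item replenishment and storage problem (MIRSP): Heuristics and bounds. \emph{Operations Research}, 1991.
\bibitem{CFLP} R. Carr, L. Fleischer, V. Leung, and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. \emph{SODA}, 2000.
\bibitem{DS} I. Dinur and D. Steurer. Analytical approach to parallel repetition. \emph{STOC}, 2014.
\bibitem{ENS} A. Ene, V. Nagarajan, and R. Saket. Approximation algorithms for stochastic $k$-TSP. \emph{FSTTCS}, 2017.
\bibitem{GQS} G. Gallego, M. Queyranne, and D. Simchi-Levi. Single resource multi-item inventory systems. \emph{Operations Research}, 1996.
\bibitem{GGN} R. Ghuge, A. Gupta, and V. Nagarajan. Non-adaptive stochastic score classification and explainable halfspace evaluation. \emph{IPCO}, 2022.
\bibitem{GMA} K. Glazebrook, H. Mitchell, and P. Ansell. Index policies for the maintenance of a collection of machines by a set of repairmen. \emph{European Journal of Operational Research}, 2005.
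\bibitem{GMS} S. Guha, K. Munagala, and P. Shi. Approximation algorithms for restless bandit problems. \emph{Journal of the ACM}, 2010.
\bibitem{GL} A. Gupta and R. Levin. The online submodular cover problem. \emph{SODA}, 2020. Corrected version: arXiv:2510.08883.
\bibitem{JLLS} H. Jiang, J. Li, D. Liu, and S. Singla. Algorithms and adaptivity gaps for stochastic $k$-TSP. \emph{ITCS}, 2020.
\bibitem{LPR} C. Lund, S. Phillips, and N. Reingold. Paging against a distribution and IP networking. \emph{Journal of Computer and System Sciences}, 1999.
\bibitem{Segev} D. Segev. New approximation guarantees for the economic warehouse lot scheduling problem. Preprint, 2024.
\bibitem{WW} R. Weber and G. Weiss. On an index policy for restless bandits. \emph{Journal of Applied Probability}, 1990.
\bibitem{Whittle} P. Whittle. Restless bandits: Activity allocation in a changing world. \emph{Journal of Applied Probability}, 1988.
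\bibitem{WH} R. T. Witter and L. Hellerstein. Minimizing cost rather than maximizing reward in restless multi-armed bandits. arXiv:2409.03071, 2024.
\end{thebibliography}

\appendix

\section{Proof of the Constant-Factor Guarantee}\label{app:main}

We draw all transitions in advance. For each arm $i$, draw a passive trajectory from its initial state, and let $Z_i^t$ be its level at time $t$. Let $Z$ denote all of these initial trajectories. For each arm $i$ and time $u$, draw an independent passive trajectory from $s_i^\circ$, and let $V_{i,u}(a)$ be its level at age $a$. An arm restarted at time $u$ follows this trajectory until its next restart.

For any policy, $V_{i,u}$ is independent of $Z$ and all decisions through step $u$, taken together. By (D1), the level is nonincreasing along every trajectory.

\subsection*{A Lower Bound}

A \emph{witness} for a level vector $z$ consists of numbers $x_i\ge0$ and a random level vector $Y$ such that $P(Y)\ge\rho$ almost surely and
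\begin{equation}\label{eq:witness}
\Pr(Y_i\ge k)\le x_i/p_i(k)\qquad\text{whenever } z_i<k\le L_i.
\end{equation}
Let $\Lambda(z)$ be the infimum of $\sum_ix_i$ over witnesses. It is nonincreasing in $z$. Taking $Y=(L_1,\ldots,L_n)$ shows that $\Lambda(z)\le\sum_ic_i/(1-\beta)$. If $P(z)<\rho$, then almost surely some $Y_i$ exceeds $z_i$, and a union bound gives $\Lambda(z)\ge c_{\min}$.

Suppose $\phi$ is nondecreasing and vanishes at all levels up to $z_i$. Summing \eqref{eq:witness} against the increments of $\phi$ gives
\begin{equation}\label{eq:increments}
\E\phi(Y_i)\le x_i\,\E\phi(X_i)/c_i.
\end{equation}

\begin{lemma}\label{lem:lower}
$(1-\beta)\sum_{t\ge0}\beta^t\,\E\Lambda(Z^t)\le4\,\OPT_\rho$.
\end{lemma}

\begin{proof}
Run an optimal $\rho$-safe policy. Fix $t$ and condition on $Z$. Let $a_{i,u}$ be the conditional probability that arm $i$ is restarted at time $u$. Let $G'$ be independent with $\Pr(G'\ge m)=\beta^{2m}$, and let $Y$ be the level vector after the restarts of step $t+G'$. Then $P(Y)\ge\rho$ almost surely.

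Fix $k>Z_i^t$. If $Y_i\ge k$, then arm $i$ was restarted at some time $u$ with $u\le t+G'<u+T$, where $T$ is the age at which $V_{i,u}$ falls below $k$. This condition on $G'$ and $T$ is independent of the decision to restart. For $u\ge t$, it has probability $\beta^{2(u-t)}(1-\E\beta^{2T})$. For $u<t$, it implies $G'<T$, so it has probability at most $1-\E\beta^{2T}$. Since $1-\E\beta^{2T}\le2q_i(k)$, we obtain a witness for $Z^t$ with
\[
x_i=2c_i\sum_{u\ge0}\beta^{2(u-t)^+}a_{i,u}.
\]
For every $u$,
\[
(1-\beta)\sum_{t\ge0}\beta^{t+2(u-t)^+}=\beta^u+(1-\beta)\beta^u\sum_{d=1}^{u}\beta^d\le2\beta^u.
\]
Hence $(1-\beta)\sum_t\beta^t\Lambda(Z^t)\le4\sum_{i,u}\beta^uc_ia_{i,u}$. Now take the expectation over $Z$.
\end{proof}

\subsection*{When the Budget Doubles}

Fix a phase with parameters $B,w,K$. The next lemma shows that a bounded surplus over levels of small index is enough to pass the test.

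\begin{lemma}\label{lem:surplus}
Suppose $\Lambda(z)<B$. Let $\delta>0$, and let $g\ge z$ be a vector of real levels with $I_i^\delta(g_i)\le4w$ for all $i$.
\begin{enumerate}
\item[(i)] $\Pr(S(g)+\delta>R)>\rho-\eta$.
\item[(ii)] Every integer level vector $\ell\ge g$ with $\sum_i\gamma_i^\delta(g_i,\ell_i)\ge M$ passes.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a witness for $z$ with $\sum_ix_i<B$ and with $Y$ independent of $U$. If $S(Y)\ge S(g)+\delta$, then
\[
\sum_i\min\bigl\{1,(r_i(Y_i,U_i)-r_i(g_i,U_i))^+/\delta\bigr\}\ge1.
\]
Markov's inequality and \eqref{eq:increments} give
\[
\Pr(S(Y)\ge S(g)+\delta)\le\sum_i\E\gamma_i^\delta(g_i,Y_i)\le\sum_ix_iI_i^\delta(g_i)<4wB=\eta.
\]
Since $\Pr(S(Y)\ge R)\ge\rho$, statement (i) follows.

For (ii), let $W_i=\min\{1,(r_i(\ell_i,U_i)-r_i(g_i,U_i))/\delta\}$. These variables are independent, lie in $[0,1]$ and have total mean at least $M$. If $\sum_iW_i\ge1$, then $S(\ell)\ge S(g)+\delta$.

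With the parameters of part (a), rewards are deterministic and $M=1$. Statement (i) then gives $S(\ell)\ge S(g)+\delta>R$. With the parameters of part (b), the bound $e^{-x}\le1-x/2$ on $[0,1]$ gives
\[
\Pr\Bigl(\sum_iW_i<1\Bigr)\le e\prod_i\E e^{-W_i}\le e^{1-M/2}\le\epsilon/3.
\]
Together with (i), this shows $P(\ell)\ge\rho-2\epsilon/3$.
\end{proof}

We record three facts about Algorithm~\ref{alg:main}. First, an arm with $h_i=0$ has never been restarted, and an arm with $h_i>0$ has $h_i>Z_i^t$. Inside the loop, we therefore have
\begin{equation}\label{eq:invariant}
\ell\ge f=\max\{h,Z^t\}.
\end{equation}

Second, for $i\in A$, let $b_i$ be the last floor assigned to arm $i$ during the calibration stage of this phase. It was assigned at a scale $\delta\ge\Delta$, so $I_i^\Delta(b_i-1)\ge2w$. At any time $t$ in the buffer stage, it follows that
\begin{equation}\label{eq:marks}
Z_i^t\le b_i-1<\theta_i\quad\text{and}\quad I_i^\Delta(\theta_i)=w\qquad(i\in A).
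\end{equation}

Third, suppose the buffer stage is reached. Let $f^*$ be the vector $f$ at the start of a calibration iteration in which $\delta$ equaled the final value of $\Delta$. This vector failed the test. Since $\delta$ was as large as possible, continuity gives $I_i^\Delta(f_i^*)\le2w$ for all $i$.

\begin{lemma}\label{lem:exit}
If a phase with budget $B$ ends in step $t$, then $\Lambda(Z^t)\ge B$.
\end{lemma}

\begin{proof}
Let $z=Z^t$ and suppose $\Lambda(z)<B$. For each exit, we show that a vector which failed the test must pass.

\emph{Exit 1.} Choose $\delta>0$ so small that $S(f)$ takes no value in $(R-\delta,R)$. Lemma~\ref{lem:surplus}(i) with $g=f$ gives $P(f)>\rho-\eta$. For either choice of parameters, this means that $f$ passes.

\emph{Exit 2.} For $i\in C$, we have $z_i\le k_i-1$ and $I_i^\Delta(k_i-1)>4w$. Choose $g_i>k_i-1$ with $I_i^\Delta(g_i)=4w$. Since $I_i^\Delta(f_i^*)\le2w$, we have $g_i<f_i^*$, and Lemma~\ref{lem:slope} gives $\gamma_i^\Delta(g_i,f_i^*)\ge2w\,p_i(k_i)$. For $i\notin C$, put $g_i=f_i^*\ge z_i$. The total gain from $g$ to $f^*$ is at least $2w\cdot K/2=M$. By Lemma~\ref{lem:surplus}(ii), $f^*$ passes.

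\emph{Exit 3.} Here $\ell$ has failed the test. For every $i$, we have $\ell_i\ge k_i$ and hence $I_i^\Delta(\ell_i)\le4w$. Put $g_i=\ell_i$ for $i\notin A$. There are two possible reasons for the exit.

If $\sum_{i\in A}\gamma_i^\Delta(\theta_i,\ell_i)\ge M$, put $g_i=\min\{\theta_i,\ell_i\}$ for $i\in A$. By \eqref{eq:invariant} and \eqref{eq:marks}, Lemma~\ref{lem:surplus}(ii) applies, and $\ell$ passes.

Otherwise $\ell_i\ge\theta_i$ for all $i\in A$, so $I_i^\Delta(\ell_i)\le w$ for these arms. Choose $g_i\in[b_i-1,\ell_i]$ with $I_i^\Delta(g_i)=2w$. Lemma~\ref{lem:slope} gives
\[
\sum_{i\in A}\gamma_i^\Delta(g_i,\ell_i)\ge w\sum_{i\in A}p_i(b_i)\ge wK=M.
\]
Again $g\ge z$, so $\ell$ passes by Lemma~\ref{lem:surplus}(ii).
\end{proof}

\subsection*{The Cost of a Phase}

The next two lemmas hold for any policy. Each refers to a moment in the run, which may be a stopping time and may fall between two restarts of the same step.

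\begin{lemma}\label{lem:floor}
Condition on $Z$ and on the run up to a moment in step $t$. For any arm $i$ and level $k\ge1$, the subsequent restarts of arm $i$ from levels below $k$ have expected discounted cost at most $\beta^tp_i(k)$.
\end{lemma}

\begin{proof}
Write $p=p_i(k)$ and $\psi(s)=\E\beta^{T_i(s,k)}$, so that $c_i+p\,\psi(s_i^\circ)=p$. When the arm is in state $s$ in step $u$, let $\Phi$ be the discounted cost counted so far plus $\beta^up\,\psi(s)$. Nothing is counted before the first subsequent restart of arm $i$, and just after that restart $\Phi\le\beta^tp$.

From then on, the arm follows trajectories that are independent of the conditioning. A counted restart occurs where $\psi=1$, so it leaves $\Phi$ unchanged. Any other restart does not increase $\Phi$, by (D2). A transition from $s$ to $s'$ satisfies $\beta\E\psi(s')\le\psi(s)$. Thus $\Phi$ is a nonnegative supermartingale that bounds the counted cost.
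\end{proof}

\begin{lemma}\label{lem:buffer}
Let $w,m>0$. Suppose that, at a moment in step $\tau$, a policy fixes nondecreasing functions $\phi_i\ge0$ of the level. Afterwards it designates some restarts, as it makes them, as buffer restarts. Assume that
\begin{enumerate}
\item[(i)] $\E\phi_i(X_i)\ge wc_i$ for every arm that receives a buffer restart;
\item[(ii)] between that moment and any buffer restart, no arm $i$ is restarted from a level where $\phi_i>0$; and
\item[(iii)] $\sum_i\phi_i(\ell_i)\le m$ just after each buffer restart.
\end{enumerate}
Then the buffer restarts have expected discounted cost at most $(m/w)\E\beta^\tau$.
\end{lemma}

\begin{proof}
Let $\Gamma(t)$ be the sum of $\phi_i(V_{i,u}(t-u))$ over buffer restarts $(i,u)$ with $u\le t$. We keep each term even if the arm later leaves that trajectory.

Consider the sum just after a buffer restart. By (D1), a positive term has been positive since it was created. By (ii), its arm has not been restarted since then, so the term equals $\phi_i(\ell_i)$ and is the only positive term for that arm. By (iii), the sum is at most $m$. At all other times the terms can only decrease. Therefore $(1-\beta)\sum_t\beta^t\Gamma(t)\le m\beta^\tau$.

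Given the run up to a buffer restart $(i,u)$, its term contributes $\beta^u\E\phi_i(X_i)\ge w\beta^uc_i$ in expectation to the left side. Summing over buffer restarts proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A step ends only when $f$ or $\ell$ passes. Since $\ell\ge f$, the policy has the stated safety.

Let $\tau_1$ be the first step in which $Z^t$ fails the test. The policy does nothing before that step. For $j\ge2$, let $\tau_j$ be the step in which phase $j$ begins. These times may be infinite. Fix a phase $j$. Every restart other than a buffer restart is made from below the current floor. We charge it to the stage that last raised this floor.

\emph{Floors from calibration.} Before each raise, the total price of the floors in $A$ is below $K$. By Lemma~\ref{lem:slope}, the new floor has price at most $1/(2w)\le K/2$. Hence $\sum_{i\in A}p_i(b_i)\le3K/2$, whether or not the stage ever ends. Calibration makes its choices using only $f=\max\{h,Z^t\}$. So the final set $A$ and the levels $b_i$ are determined by $Z$ and the run up to the start of the phase. By Lemma~\ref{lem:floor}, the expected charge is at most $(3K/2)\E\beta^{\tau_j}$.

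\emph{Floors from the buffer stage.} Each floor is raised at most once in this stage, and the new floors have total price below $K/2$. Apply Lemma~\ref{lem:floor} just before each raise. The expected charge is at most $(K/2)\E\beta^{\tau_j}$.

\emph{Buffer restarts.} Apply Lemma~\ref{lem:buffer} at the start of the buffer stage, with $\phi_i=\gamma_i^\Delta(\theta_i,\cdot)$ for $i\in A$ and $\phi_i=0$ otherwise. Assumption (i) follows from \eqref{eq:marks}. During the stage, the floor of an arm $i\in A$ is $b_i$ or $k_i$, so $I_i^\Delta(h_i-1)\ge2w$ and $h_i-1<\theta_i$. Such an arm is therefore restarted only from levels below $\theta_i$, which gives (ii). Gains are at most $1$, so (iii) holds with $m=M+1\le2M$. The expected cost is at most $2K\E\beta^{\tau_j}$.

In total, phase $j$ is charged at most $4K\E\beta^{\tau_j}=16(M/\eta)B_j\E\beta^{\tau_j}$, where $B_j=2^jc_{\min}$. If $\tau_j$ is finite, then $\Lambda(Z^{\tau_j})\ge B_j/2$. This holds for $j=1$ because $P(Z^{\tau_1})<\rho$, and for $j\ge2$ by Lemma~\ref{lem:exit}. Since $\Lambda(Z^t)$ is nondecreasing in $t$,
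\[
\sum_jB_j\beta^{\tau_j}=(1-\beta)\sum_t\beta^t\sum_{j:\tau_j\le t}B_j\le4(1-\beta)\sum_t\beta^t\Lambda(Z^t).
\]
By Lemma~\ref{lem:lower}, the expected discounted cost is at most $256(M/\eta)\OPT_\rho$. Substituting the parameters gives both stated bounds.

It remains to bound the running time. Every budget is at most $2\sum_ic_i/(1-\beta)$, so there are polynomially many phases. Each iteration of the loop returns, raises a floor, restarts an arm below its top level, or begins a phase. Each step therefore has polynomially many iterations.

The values $q_i(k)$ are found by solving linear systems. At an integer level, $I_i^\delta$ is a nonnegative combination of polynomially many functions $\min\{1,d/\delta\}$, so the largest admissible $\delta$ is found by sorting the values $d$. For fixed $\Delta$, the index is piecewise linear in the level with polynomially many pieces, which yields $\theta_i$. All of these numbers are rational with polynomial bit length.

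For the test in part (b), let $D=\lceil6n/\epsilon\rceil$. Convolve the reward distributions one at a time. After each convolution, round the distribution function down to multiples of $1/D$, leaving at most $D$ atoms. Convolution does not increase the uniform distance between distribution functions, so we obtain $P(\ell)$ to within $\epsilon/6$. Let $\ell$ pass if the estimate is at least $\rho-5\epsilon/6$.
\end{proof}

\section{Proof of the Greedy Guarantee}\label{app:greedy}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
If $R\le0$, the policy pays nothing, so assume $R>0$. Call $B$ \emph{admissible} if $\sum_i\bar r_i(L_i)\ge R$. For such a cap the loop terminates, because an arm has positive index exactly when its capped reward is below its maximum. The policy is then $1$-safe. We first bound its cost for any admissible $B$.

For $v\ge0$, define
\[
y_i(v)=\min\{y\ge0:J_i(y)\le v\},\qquad F(v)=R-\sum_iy_i(v).
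\]
The function $J_i$ is continuous and strictly decreasing until it reaches $0$. Hence $y_i$ is continuous and nonincreasing, and $J_i(y_i(v))=v$ whenever $y_i(v)>0$. Also $F(0)\le0$, and $F(v)=R$ for large $v$. Let $v_0$ be the largest zero of $F$.

When the policy restarts an arm of index $v$, every arm $i$ has capped reward at least $y_i(v)$, while the total is below $R$. So $F(v)>0$, and every restart has index greater than $v_0$.

Fix $v>v_0$. A restart of arm $i$ with index above $v$ requires $y_i(v)>0$. It is made from below the least level $k$ with $\bar r_i(k)\ge y_i(v)$. By Lemma~\ref{lem:floor}, these restarts cost at most $p_i(k)$ in expectation. Moreover,
\[
v-v_0=J_i(y_i(v))-J_i(y_i(v_0))\le\frac{y_i(v_0)-y_i(v)}{p_i(k)}.
\]
Summing over arms, the restarts with index above $v$ cost at most $F(v)/(v-v_0)$.

If $v_0=0$, take $v$ to be half the smallest positive index of any arm at any level. The total cost is then at most $F(v)/v$.

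If $v_0>0$, take $v=2v_0$ and treat restarts of index at most $2v_0$ as buffer restarts. We apply Lemma~\ref{lem:buffer} with $w=v_0$ and $\phi_i(k)=(\bar r_i(k)-y_i(v_0))^+$. Assumptions (i) and (ii) hold because every restart has index above $v_0$. Just before a buffer restart,
\[
\sum_i\phi_i(\ell_i)\le\sum_i\bigl(\bar r_i(\ell_i)-y_i(2v_0)\bigr)<F(2v_0).
\]
The restarted arm satisfies $v_0=J_i(y_i(v_0))\ge\phi_i(L_i)/p_i(\kappa_i)$, so it adds at most $v_0B$ to this sum. Thus (iii) holds with $m=F(2v_0)+v_0B$. The total cost of all restarts is at most $2F(2v_0)/v_0+B$.

Now let $B=3\,\OPT_1$. Let $Y$ be the level vector of an optimal policy at an independent time $G$ with $\Pr(G\ge m)=\beta^m$. Let $x_i$ be that policy's expected discounted spending on arm $i$. The union bound in Lemma~\ref{lem:lower}, with $t=0$ and $G$ in place of $G'$, shows that $(x,Y)$ is a witness for $z=0$.

The probability that some $Y_i$ exceeds $\kappa_i$ is at most $\sum_ix_i/B=1/3$. So $\sum_i\bar r_i(Y_i)\ge R$ with probability at least $2/3$. In particular, $B$ is admissible. By \eqref{eq:increments}, for $v>v_0$,
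\[
\tfrac23F(v)\le\sum_i\E(\bar r_i(Y_i)-y_i(v))^+\le\sum_ix_iJ_i(y_i(v))\le v\,\OPT_1.
\]
The cost bound is therefore at most $\frac32\OPT_1$ when $v_0=0$, and at most $6\,\OPT_1+3\,\OPT_1$ otherwise.

To choose the cap, try every admissible price $p_i(k)$ and keep the one with the smallest cost bound. These bounds are computable in polynomial time because $F$ is piecewise linear with polynomially many pieces. The largest price not exceeding $3\,\OPT_1$ gives the same capped rewards as $3\,\OPT_1$, so the smallest bound is at most $9\,\OPT_1$.
\end{proof}

\paragraph{The Whittle index.}
Consider one arm with rewards $\bar r_i$ and a charge $\lambda c_i>0$ for each activation. Let the real number $y<\bar r_i(L_i)$ solve $J_i(y)=(1-\beta)\lambda$. Write $\bar r(s)$ for the capped reward of state $s$, and define
\[
Q(s)=\frac{y}{1-\beta}+\E\sum_{t\ge0}\beta^t(\bar r(s_t)-y)^+,
\]
where $(s_t)$ is a passive trajectory from $s$. With continuation value $Q$, the active action is worth $y/(1-\beta)$ and the passive action is worth $Q(s)-(y-\bar r(s))^+$. By (D1), $Q(s)=y/(1-\beta)$ when $\bar r(s)\le y$. So $Q$ solves the Bellman equation, and the passive action is strictly better exactly when $\bar r(s)>y$. Equivalently, it is strictly better exactly when $\lambda>J_i(\bar r(s))/(1-\beta)$.

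\section{Proofs for Arms That Recover}\label{app:recover}

\begin{proof}[Proof of Theorem~\ref{thm:recover}(a)]
Set Cover is NP-hard to approximate within any constant factor \cite{DS}. Suppose a policy achieves an integer factor $\alpha$. Take an instance with elements $0,\ldots,m-1$ and sets $E_1,\ldots,E_n$, where element $t$ lies in $d_t\ge1$ sets. Let $R=n$ and $\beta=1-1/(2m)$, so that $\beta^t\ge1/2$ for $t<m$.

We build $n+1$ arms. If left passive, each follows a deterministic path for $m$ steps and then enters its fresh state, which is absorbing. Arm $i\le n$ has cost $1$ and fresh reward $1$. In step $t$ of its path, it gives reward $0$ if $t\in E_i$ and $1$ otherwise. The last arm has cost $2\alpha n+1$ and fresh reward $n$. In step $t$ of its path, it gives reward $d_t-1$. Levels equal rewards. The arms are monotone under the order in which the fresh state is greatest and all other states are incomparable.

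Until the last arm is restarted, step $t<m$ meets the threshold exactly when some arm $i$ with $t\in E_i$ has been restarted. Later steps always meet it. If the smallest cover has size $k$, then $\OPT_1\le k$. A policy of cost at most $\alpha k$ cannot restart the last arm in the first $m$ steps, and it restarts at most $2\alpha k$ other arms in those steps. Simulating it gives a $2\alpha$-approximate cover.
\end{proof}

For part (b), we use the following case of \cite[Theorem 1]{GL}. Nonnegative, integer-valued, monotone submodular functions $g_1,g_2,\ldots$ on a ground set $\Omega$ with costs arrive online. There is an efficient randomized algorithm that maintains a growing set $E$ with $g_s(E)=g_s(\Omega)$ for every function seen so far. For every $T$, its expected cost after $T$ arrivals is within a factor $O(\log|\Omega|\cdot\log(2+T\sum_{s\le T}g_s(\Omega)))$ of the cheapest such set.

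\begin{proof}[Proof of Theorem~\ref{thm:recover}(b)]
After each transition, the policy samples the applied map from its conditional distribution. We may therefore assume that it observes the maps, which are independent of its other random choices. Let $z_i(t)$ be the reward of arm $i$ at time $t$ if it is never restarted. Let $y_i(u,t)$ be its reward if it was last restarted at time $u$. Monotonicity gives
\[
z_i(t)\le y_i(u,t)\le y_i(u',t)\qquad(u\le u'\le t).
\]
Let $\tau$ be the first time with $\sum_iz_i(\tau)<R$, and let
\[
H=1+\left\lceil\frac1{1-\beta}\ln\frac{\sum_ic_i}{(1-\beta)c_{\min}}\right\rceil.
\]
The policy is passive before $\tau$ and activates every arm from time $\tau+H$ on. The latter costs at most $\beta^\tau c_{\min}$. Any $1$-safe policy run on the same maps pays at least this much, because it must restart an arm by time $\tau$.

For the steps in between, let $\Omega=\{1,\ldots,n\}\times\{\tau,\ldots,\tau+H-1\}$, where $(i,u)$ costs $c_i$. In step $t$, give the online algorithm the monotone submodular function
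\[
g_t(E)=\min\Bigl\{\Bigl(\lceil R\rceil-\sum_iz_i(t)\Bigr)^+,\ \sum_i\max_{(i,u)\in E,\ u\le t}\bigl(y_i(u,t)-z_i(t)\bigr)\Bigr\},
\]
where an empty maximum is $0$. Activating all arms is safe, so $g_t(\Omega)$ equals the first term. When the algorithm adds $(i,u)$ in step $t$, restart arm $i$ in step $\max\{t,u\}$. Later restarts give at least as much reward, so the policy is $1$-safe.

Run an optimal policy on the same maps, and move its restarts before $\tau$ to time $\tau$. Its restarts through step $t$ then cover $g_\tau,\ldots,g_t$. Both $|\Omega|$ and the function values are polynomial in $N$. So, given the maps, our expected undiscounted spending within the window through any step $t$ is at most $O(\log^2N)$ times the optimal policy's spending through step $t$. Discounted cost equals $(1-\beta)\sum_t\beta^t\cdot(\text{spending through step }t)$, and the bound follows.
\end{proof}

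\end{document}
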